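\documentclass[11pt, journal, letterpaper, oneside, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathfrak{G}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Perfect Difference Graphs: A short proof for $N=p^M$ and $N=pq$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The difference graph of a convolution idempotent $h$ on $\Z_N$ joins two indices when $h$ vanishes at their difference. Siripuram, Wu and Osgood used the Strong Perfect Graph Theorem to prove that this graph is perfect when $N$ is a prime power, when $N$ is a product of two primes, and in a third case that is contained in these two. We give a short proof of their theorem that quotes no result of graph theory. For $N=pq$, the two graphs that make the problem hard do not come from idempotents. What remains is in every case a cograph, and one induction finishes the proof. As a separate supplement, which uses Lov\'asz's perfect graph theorem, we show that all difference graphs on $\Z_N$ are perfect exactly when $N$ is $p^M$, $pq$ or $2p^M$, with $p$ and $q$ prime.
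\end{abstract}

\begin{IEEEkeywords}
Discrete Fourier transforms, Idempotents, Perfect graphs, Cographs
\end{IEEEkeywords}

\section{Introduction} \label{section:introduction}

Our proof turns on one question:
\begin{itemize}
\item Which graphs can be drawn from the zeros of a signal $h$ with $h*h=h$?
\end{itemize}
For example, take $h$ on $\Z_6$ and join two indices when $h$ vanishes at their difference. To get a hexagon we need $h(1)=h(5)=0$ and no other zeros. But then
\[
0=h(5)=(h*h)(5)=2h(2)h(3),
\]
so there is another zero, and the hexagon does not occur. This calculation and a divisibility argument of the same length remove the difficult cases from the theorem of Siripuram, Wu and Osgood on perfect difference graphs, \cite[Theorem 3]{SWO}.

\subsection{Sampling, Cliques, and Perfect Graphs}

Let $\omega_N=e^{2\pi i/N}$. For signals on $\Z_N$, the Fourier transform and convolution are
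\[
\F f(m)=\sum_{n\in\Z_N}f(n)\omega_N^{-mn}, \qquad (f*g)(n)=\sum_{x+y=n}f(x)g(y).
\]
A signal $h$ is an \emph{idempotent} if $h*h=h$. This says that $\F h$ is the indicator function of some $\JJ\subseteq\{0,1,\dots,N-1\}$, that is,
\begin{equation} \label{eq:h}
h(n)=\frac1N P(\omega_N^n), \qquad P(z)=\sum_{j\in\JJ}z^j .
\end{equation}
In the \emph{difference graph} $\G(h)$, distinct $x,y\in\Z_N$ are adjacent when $h(x-y)=0$. The relation is symmetric because $h(-n)=\overline{h(n)}$.

The graph was introduced in \cite{SWO} to study sampling. Restricted to the columns $\JJ$, rows $x$ and $y$ of $\F^{-1}$ have inner product $h(x-y)/N$. So a square submatrix with rows $\II$ and columns $\JJ$ is a multiple of a unitary matrix exactly when $\II$ is a clique. Such an $\II$ is an \emph{orthogonal sampling set} for the signals with frequencies in $\JJ$.

For a set $S$ of vertices of a graph, write $\mu(S)$ and $\chi(S)$ for the clique number and the chromatic number of the subgraph induced on $S$. The graph is \emph{perfect} if $\chi(S)=\mu(S)$ for all $S$. It is a \emph{cograph} if every $S$ with $|S|\ge2$ splits into two nonempty parts that are joined either by all possible edges or by none.

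The proof of the theorem is in Sections \ref{section:idempotents} and \ref{section:graphs}. The only outside result it uses is the irreducibility of the cyclotomic polynomials over $\mathbb{Q}$. The later sections are not needed for it. Section \ref{section:pq} lists the difference graphs for $N=pq$, and Section \ref{section:other} finds all $N$ for which every difference graph is perfect.

\subsection{Related work on perfectness and zero-sets}

The only proof of the theorem that we know in print is the original one. It finds chords in odd cycles by a case analysis and then applies the Strong Perfect Graph Theorem \cite{SPGT}. It uses $h$ only to know that $\G(h)$ is a \emph{GCD-graph}, meaning that adjacency of $x$ and $y$ depends only on the greatest common divisor $(x-y,N)$. For other results on perfectness of GCD-graphs and their analogues see \cite{KS}, \cite{MNT}.

Classical results would already shorten that proof. For prime powers it is noted in \cite{SWO} that the graphs are cographs, and cographs are perfect \cite{Seinsche}. For $N=pq$, however, the GCD-graphs include the line graph of $K_{p,q}$ and its complement. Every simple bipartite graph lies in some $K_{p,q}$, so perfectness of these two families amounts to K\H{o}nig's edge coloring theorem \cite{Konig16} and K\H{o}nig's matching theorem \cite{Konig31}. A proof that treats all GCD-graphs must therefore contain both theorems. We need neither, because neither graph is a difference graph.

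The ingredients of our proof are old. The first exclusion in Lemma \ref{lem:excluded} also follows from the structure theory of vanishing sums of roots of unity \cite{deBruijn}, \cite{LL}, which we replace by one evaluation of $h*h$. The second uses the familiar device of evaluating a cyclotomic factor at $1$, as in \cite{CM}. Its case $N=6$ was found by exhaustive search in \cite{SWO}, and is recalled in \cite{SO}. The closing induction is the usual one for cographs. Our contribution is to observe that these facts suffice for the whole theorem.

\section{Zero-sets of Idempotents} \label{section:idempotents}

Following \cite{SWO}, let $\D_N$ be the set of positive divisors of $N$ other than $N$, and put
\[
\D(h)=\{d\in\D_N \colon h(d)=0\}.
\]
It is well known that these divisors determine the graph.

\begin{lemma} \label{lem:gcd}
For an idempotent $h$ on $\Z_N$, $h(n)=0$ if and only if $h((n,N))=0$.
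\end{lemma}

\begin{IEEEproof}
The roots of unity $\omega_N^n$ and $\omega_N^{(n,N)}$ have the same order, hence the same minimal polynomial over $\mathbb{Q}$. So the polynomial $P$ in \eqref{eq:h} vanishes at both or at neither.
\end{IEEEproof}

When $N=pq$, two of the eight subsets of $\D_N=\{1,p,q\}$ can be ruled out.

\begin{lemma} \label{lem:excluded}
Let $h$ be an idempotent on $\Z_{pq}$, where $p\ne q$ are primes. Then $\D(h)$ is neither $\{1\}$ nor $\{p,q\}$.
\end{lemma}

\begin{IEEEproof}
Suppose $\D(h)=\{1\}$. By Lemma \ref{lem:gcd}, $h$ vanishes at every unit of $\Z_{pq}$, and $p+q$ is a unit. If $x+y=p+q$ and $h(x)h(y)\ne0$, then $x$ and $y$ are nonunits whose sum is a unit. So one of them, say $x$, is a multiple of $p$ and the other is a multiple of $q$. Then $x-p=q-y$ is a multiple of both primes, so $x=p$ and $y=q$. This gives the contradiction
\[
0=h(p+q)=(h*h)(p+q)=2h(p)h(q)\ne0 .
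\]

Suppose $\D(h)=\{p,q\}$. From $h(q)=0$ we get $P(\omega_p)=0$, so $1+z+\dots+z^{p-1}$ divides $P$ in $\Z[z]$, and $p$ divides $P(1)=|\JJ|$. Likewise $q$ divides $|\JJ|$. Hence $\JJ$ is empty or all of $\Z_{pq}$. In both cases $h(1)=0$, a contradiction.
\end{IEEEproof}

\section{Difference Graphs and Cographs} \label{section:graphs}

We can now prove \cite[Theorem 3]{SWO}, with the added conclusion that the graph is a cograph in all three cases. We represent the vertices by the integers $0,\dots,N-1$, and write $v_p(n)$ for the exponent of the prime $p$ in a nonzero integer $n$.

\begin{theorem} \label{thm:main}
Let $h$ be an idempotent on $\Z_N$, and assume one of the following: (a) $N=p^M$ with $p$ prime; (b) $N=pq$ with $p,q$ prime; (c) $|\D(h)|\le2$ and $|\D_N\setminus\D(h)|\le2$. Then $\G(h)$ is a cograph and is perfect.
\end{theorem}

\begin{IEEEproof}
In case (c), $N$ has at most five divisors. So it is not a multiple of $p^2q$ or $pqr$ for distinct primes $p,q,r$, and (a) or (b) holds. In (b) we may assume $p\ne q$.

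We claim that, for a suitable prime $p$,
\begin{equation} \label{eq:valuation}
\text{adjacency of distinct vertices } x,y \text{ depends only on } v_p(x-y).
\end{equation}
For $N=p^M$ this is Lemma \ref{lem:gcd}. For $N=pq$, Lemma \ref{lem:excluded} says that $\D(h)$ does not separate $1$ from both primes, so we can name the primes so that $h(1)=0$ if and only if $h(q)=0$. Now $(x-y,N)$ is $p$ when $p\mid x-y$, and is $1$ or $q$ otherwise. Thus \eqref{eq:valuation} again follows from Lemma \ref{lem:gcd}.

Let $S$ be a set of at least two vertices, and let $p^k$ be the largest power of $p$ that divides all differences of its elements. Let $A$ consist of the elements of $S$ congruent modulo $p^{k+1}$ to a fixed one, and let $B=S\setminus A$. Both sets are nonempty, and $v_p(x-y)=k$ for all $x\in A$, $y\in B$. By \eqref{eq:valuation}, all of these pairs are edges or none is. So $\G(h)$ is a cograph.

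If all the pairs are edges, then
\[
\chi(S)=\chi(A)+\chi(B), \qquad \mu(S)=\mu(A)+\mu(B),
\]
and if none is, then
\[
\chi(S)=\max\{\chi(A),\chi(B)\}, \qquad \mu(S)=\max\{\mu(A),\mu(B)\}.
\]
Since $\chi$ and $\mu$ agree on sets with at most one vertex, induction on $|S|$ gives $\chi(S)=\mu(S)$ for every $S$.
\end{IEEEproof}

\section{Further comments for $N=pq$} \label{section:pq}

For prime powers, all maximal cliques of a difference graph have the same size, \cite[Theorem 4]{SWO}, so a greedy search finds an orthogonal sampling set whenever there is one. Lemma \ref{lem:excluded} extends this to $N=pq$.

\begin{corollary} \label{cor:pq}
Let $N=pq$ with $p\ne q$ prime. The sets $\D(h)$ are exactly
\[
\emptyset,\quad \{1,p,q\},\quad \{p\},\quad \{1,q\},\quad \{q\},\quad \{1,p\},
\]
and in each of the corresponding graphs all maximal cliques have the same size.
\end{corollary}

\begin{IEEEproof}
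Lemma \ref{lem:excluded} excludes the other two sets. Summing the geometric series in \eqref{eq:h} shows that $\JJ=\{0\}$, $\Z_N$, $\{0,\dots,q-1\}$ and $q\Z_N$ give the first four sets in the list. Exchanging $p$ and $q$ gives the last two. Each of the six graphs is a disjoint union of complete graphs of equal size, or the complement of such a union.
\end{IEEEproof}

In particular, the remark in \cite[Section V]{SWO} that a single divisor can always be realized by an idempotent needs qualification. For $N=pq$, no idempotent has exactly the units as its zeros.

\section{Perfectness for other $N$} \label{section:other}

It is asked in \cite[Section V]{SWO} how far perfectness extends, and the set $\JJ=\{0,6,9,15\}$ is shown there to give an imperfect graph on $\Z_{36}$. The same happens for $\JJ=\{0,2,3,5\}$ on $\Z_{12}$, and the next lemma generalizes this example. The graphs that appear in its proof are $2$-paired circulants in the sense of \cite{BGM}.

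\begin{lemma} \label{lem:holes}
Suppose $abr\mid N$, where $a,b,r\ge2$ and $(ab,r)=1$. Then some difference graph on $\Z_N$ has an induced path on four vertices. If $r\ge3$, it also has an induced $5$-cycle.
\end{lemma}

\begin{IEEEproof}
The numbers $ri+aj$, with $0\le i<a$ and $0\le j<b$, are distinct modulo $ab$, since the residue modulo $a$ determines $i$ and then the residue modulo $ab$ determines $j$. Let $\JJ$ be the set of their residues modulo $N$, and let $t=N/(abr)$. By \eqref{eq:h},
\[
Nh(tk)=\Bigl(\sum_{i=0}^{a-1}\omega_{ab}^{ik}\Bigr)\Bigl(\sum_{j=0}^{b-1}\omega_{br}^{jk}\Bigr).
\]
The first factor vanishes exactly when $b\mid k$ and $ab\nmid k$, and the second exactly when $r\mid k$ and $b\nmid k$. By the Chinese remainder theorem we may label the vertices $tk$ by the pairs $(k\bmod ab,\ k\bmod r)$. If $x\equiv x' \pmod b$, then $(x,y)$ and $(x',y')$ are adjacent exactly when $x\ne x'$. Otherwise they are adjacent exactly when $y=y'$. Hence
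\[
(b,0),\quad (1,0),\quad (b+1,1),\quad (b,1)
\]
is an induced path. If $r\ge3$, the vertex $(0,2)$ is adjacent to its two ends and not to its two inner vertices.
\end{IEEEproof}

The restriction $r\ge3$ leaves room for one more family of perfect graphs.

\begin{lemma} \label{lem:twice}
If $N=2p^M$ with $p$ an odd prime, then every GCD-graph on $\Z_N$ is perfect.
\end{lemma}

The proof is in Appendix \ref{section:twice-proof}. Together the two lemmas give a classification, which we have not found in the literature.

\begin{theorem} \label{thm:classification}
With $p,q$ denoting primes and $M\ge0$: (a) all difference graphs on $\Z_N$ are cographs if and only if $N$ is of the form $p^M$ or $pq$; (b) all difference graphs on $\Z_N$ are perfect if and only if $N$ is of the form $p^M$, $pq$ or $2p^M$.
\end{theorem}

\begin{IEEEproof}
The conditions are sufficient by Theorem \ref{thm:main} and Lemmas \ref{lem:gcd} and \ref{lem:twice}. Conversely, suppose $N$ is not of the form $p^M$ or $pq$. If $N$ has three distinct prime factors $a<b<r$, apply Lemma \ref{lem:holes} to these. Otherwise $N=p^Mq^L$ with $p\ne q$, $M\ge2$ and $L\ge1$, and we apply it with $a=b=p$ and $r=q^L$. The resulting graph is not a cograph, because a path on four vertices and its complement are both connected. Unless $N=2p^M$ we have $r\ge3$, and then the graph is not perfect, because a $5$-cycle has $\mu=2$ and $\chi=3$.
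\end{IEEEproof}

\section{Conclusion and open problems}

When $N$ is a prime power or a product of two primes, adjacency in a difference graph is decided by the exponent of a single prime in the difference, and perfectness follows by splitting off a congruence class. By Theorem \ref{thm:classification}, these are the only $N$ for which all difference graphs split in this way.

For $N$ not of the form $p^M$, $pq$ or $2p^M$, both perfect and imperfect difference graphs occur. We do not know a criterion on $\JJ$ that tells them apart.

\appendices

\section{Proof of Lemma \ref{lem:twice}} \label{section:twice-proof}

Here, and only here, we use Lov\'asz's theorem that a graph is perfect if and only if its complement is perfect \cite{Lovasz}. The four vertices found below are a small instance of the homogeneous pairs of Chv\'atal and Sbihi \cite{CS}.

\begin{IEEEproof}
Suppose some GCD-graph on $\Z_N$ is imperfect, and let $S$ be a minimal set of vertices inducing an imperfect subgraph. Since $|S|\ge3$, we can choose distinct $u,w\in S$ of equal parity, and we do so with $k=v_p(u-w)$ as large as possible. Then $k<M$ and $(u-w,N)=2p^k$. The complement is also a GCD-graph, in which $S$ is again minimal imperfect by Lov\'asz's theorem. So we may assume that differences whose greatest common divisor with $N$ is $2p^k$ give no edges.

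Every proper subset of $S$ can be colored with $\mu(S)$ colors, and $S$ cannot. Hence $u$ has a neighbor $x\in S$ not adjacent to $w$, or else we could color $S\setminus\{u\}$ and give $u$ the color of $w$. Likewise $w$ has a neighbor $y\in S$ not adjacent to $u$. The vertices $u,w,x,y$ are distinct.

Let $T$ be the set of elements of $S$ congruent to $u$ or to $w$ modulo $p^{k+1}$. For $z\in S\setminus T$, the differences $z-u$ and $z-w$ are congruent modulo $2p^k$ and are not multiples of $p^{k+1}$. They therefore have the same greatest common divisor with $N$, and $z$ is adjacent to both of $u,w$ or to neither. It follows that $x,y\in T$.

By the choice of $k$, a class modulo $p^{k+1}$ contains at most one element of $S$ of each parity. So $T=\{u,w,x,y\}$, and $x,y$ have equal parity and lie one in each of the two classes. Thus $(x-y,N)=2p^k$, and $x,y$ are not adjacent. As before, each $z\in S\setminus T$ is adjacent to both of $x,y$ or to neither.

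The only edges inside $T$ are $ux$ and $wy$. Color $S\setminus\{w,y\}$ with $\mu(S)$ colors, give $w$ the color of $u$, and give $y$ the color of $x$. This is a proper coloring of $S$ with $\mu(S)$ colors, a contradiction.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{SWO} A. Siripuram, W. Wu, and B. Osgood, ``Discrete sampling: A graph theoretic approach to orthogonal interpolation,'' arXiv:1411.7086.

\bibitem{SPGT} M. Chudnovsky, N. Robertson, P. Seymour, and R. Thomas, ``The strong perfect graph theorem,'' \emph{Ann. of Math.}, vol. 164, pp. 51--229, 2006.

\bibitem{KS} W. Klotz and T. Sander, ``Some properties of unitary Cayley graphs,'' \emph{Electron. J. Combin.}, vol. 14, R45, 2007.

\bibitem{MNT} J. Min\'a\v{c}, T. T. Nguyen, and N. D. T\^an, ``On the gcd graphs over polynomial rings,'' arXiv:2409.01929.

\bibitem{Seinsche} D. Seinsche, ``On a property of the class of $n$-colorable graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 16, pp. 191--193, 1974.

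\bibitem{Konig16} D. K\H{o}nig, ``\"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre,'' \emph{Math. Ann.}, vol. 77, pp. 453--465, 1916.

\bibitem{Konig31} D. K\H{o}nig, ``Gr\'afok \'es m\'atrixok,'' \emph{Mat. Fiz. Lapok}, vol. 38, pp. 116--119, 1931.

\bibitem{deBruijn} N. G. de Bruijn, ``On the factorization of cyclic groups,'' \emph{Indag. Math.}, vol. 15, pp. 370--377, 1953.

\bibitem{LL} T. Y. Lam and K. H. Leung, ``On vanishing sums of roots of unity,'' \emph{J. Algebra}, vol. 224, pp. 91--109, 2000.

\bibitem{CM} E. M. Coven and A. Meyerowitz, ``Tiling the integers with translates of one finite set,'' \emph{J. Algebra}, vol. 212, pp. 161--174, 1999.

\bibitem{SO} A. Siripuram and B. Osgood, ``Convolution idempotents with a given zero-set,'' arXiv:2001.00739.

\bibitem{BGM} E. Boros, V. Gurvich, and M. Milani\v{c}, ``On CIS circulants,'' arXiv:1302.3498.

\bibitem{Lovasz} L. Lov\'asz, ``Normal hypergraphs and the perfect graph conjecture,'' \emph{Discrete Math.}, vol. 2, pp. 253--267, 1972.

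\bibitem{CS} V. Chv\'atal and N. Sbihi, ``Bull-free Berge graphs are perfect,'' \emph{Graphs Combin.}, vol. 3, pp. 127--139, 1987.

\end{thebibliography}

\end{document}
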